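# Order-Optimal Sample Complexity for Non-Rectangular Robust MDPs with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robust Markov decision processes (RMDPs) whose kernel depends linearly on a parameter in a convex set, and whose policies come from a general parameterized class. Satheesh et al. (2026) obtained sample complexities of order $\epsilon^{-5}$ for discounted $s$-rectangular problems, $\epsilon^{-4}$ for discounted non-rectangular problems, and $\epsilon^{-10.5}$ for average-reward problems. We reduce all three to $\tilde O(\epsilon^{-2})$ with one algorithm, and show that this exponent is optimal under simulator access. The algorithm calls a non-robust policy oracle only $O(\log^3(1/\epsilon))$ times. It runs a cutting-plane method on shrunken copies of the uncertainty set, using a gradient taken under a slightly tilted state distribution. It needs no entropy regularization, curvature bound or minimum transition probability. Our guarantee bounds the duality gap, so it covers a robust policy as well as the worst-case kernel. As in earlier work, non-rectangular sets incur an additive error proportional to their degree of non-rectangularity. We show that reducing this error below a constant fraction of our bound is NP-hard.

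## 1 Introduction

A policy trained in a simulator is usually deployed under somewhat different dynamics. RMDPs account for this by scoring a policy on the least favorable kernel in an uncertainty set. When a few simulator parameters affect many states at once, that set is not rectangular and dynamic programming no longer applies (Wiesemann et al., 2013).

Satheesh et al. (2026) address such problems on large state spaces. They minimize, over the kernel parameter $\xi$, the optimal value $F(\xi)$ of the corresponding ordinary MDP. Each step calls a reinforcement learning (RL) algorithm, which permits general policy classes. However, one call already costs $\epsilon^{-2}$ samples, and the number of calls is polynomial in $1/\epsilon$.

> *RQ1: Can a robust MDP with general policy parameterization be solved at the $\epsilon^{-2}$ rate of an ordinary MDP, without rectangularity?*

The loss is largest for the average reward, where a reduction to an effective horizon of order $1/\epsilon$ raises the exponent to $10.5$. Those authors leave open both a direct analysis and the gap to lower bounds. Moreover, a best response to a nearly worst kernel need not be robust, so a bound on $F$ alone does not identify a policy to deploy.

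> *RQ2: Does the same rate hold for the average reward, together with a guarantee on the worst-case value of the returned policy?*

### 1.1 Challenges and Contributions

An $\epsilon^{-2}$ rate leaves room for only polylogarithmically many oracle calls. Cutting-plane methods achieve this for convex functions, but $F$ is neither convex nor smooth. On a region of radius $\eta$, a Taylor expansion leaves a non-convexity of order $\eta^2$, which would force $\eta$ to shrink polynomially with $\epsilon$.

We avoid this by tilting the state distribution in the gradient formula. After tilting, the error caused by non-convexity is a small *fraction of the local duality gap itself*, and can be absorbed. The radius then depends only logarithmically on $\epsilon$.

- **Optimal rate in $\epsilon$.** We obtain $\tilde O(\epsilon^{-2})$ sample complexity for both reward criteria, with or without rectangularity (Theorem 7.1 and its corollaries). The dependence on $1-\gamma$ also improves.
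- **A duality gap guarantee.** Besides the kernel and a parameterized best response, we obtain a robust stationary policy. It is a state-dependent mixture of a few oracle outputs.
- **Lower bounds.** The exponent $2$ and the presence of a non-rectangularity term are both necessary (Theorem 7.4).

| Reference | Uncertainty | Reward | Oracle calls | Samples |
|---|---|---|---|---|
| Satheesh et al. (2026) | $s$-rect. | Discounted | $\epsilon^{-3}(1-\gamma)^{-8}$ | $\epsilon^{-5}(1-\gamma)^{-18}$ |
| Satheesh et al. (2026) | Non-rect. | Discounted | $C_f^2\epsilon^{-2}(1-\gamma)^{-2}$ | $C_f^2\epsilon^{-4}(1-\gamma)^{-12}$ |
| Satheesh et al. (2026) | Non-rect. | Average | $\mathrm{poly}(1/\epsilon)$ | $C_f^2\epsilon^{-10.5}H^{5.5}$ |
| Li et al. (2026) | $s$-rect. mixtures | Discounted | n/a (linear critic) | $\epsilon^{-2}$ for fixed $\gamma$ |
| **This work** | **$s$- or non-rect.** | **Discounted** | $(1-\gamma)^{-1}\log^3(1/\epsilon)$ | $\epsilon^{-2}(1-\gamma)^{-9}$ |
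| **This work** | **$s$- or non-rect.** | **Average** | $\log^3(1/\epsilon)$ | $\epsilon^{-2}$ |

**Table 1.** Other logarithmic factors, and polynomial factors in dimension, mixing and mismatch constants, are omitted. $C_f$ is a curvature constant and $H$ a bias span. All non-rectangular guarantees carry an additive non-rectangularity term.

## 2 Related Work

**Parameterized and non-rectangular RMDPs.** Our problem and the use of a policy oracle come from Satheesh et al. (2026), who build on Chen and Huang (2024). The degree of non-rectangularity is due to Li et al. (2023). Li et al. (2026) already attain $\tilde O(\epsilon^{-2})$ for discounted $s$-rectangular mixtures on continuous state spaces, using linear value approximation. Their sets may be infinite-dimensional, so our result does not contain theirs. Our advance over it lies in non-rectangularity, the average reward, and arbitrary policy oracles. Kitamura et al. (2026) give counterexamples to subgradient dominance of the robust objective, a property we do not use.

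**Average-reward RMDPs.** Yang et al. (2026) and Lu et al. (2026) give finite-sample bounds for tabular rectangular sets. Wang et al. (2025) study tabular policy gradients beyond rectangularity. Wang and Si (2026) obtain optimal history-dependent policies for non-rectangular sets by learning the kernel online. We know of no earlier $\tilde O(\epsilon^{-2})$ bound for the non-rectangular or average-reward problems studied here.

**Techniques.** Extracting a convex combination of queries from the ellipsoid method is a known device (Papadimitriou and Roughgarden, 2008; Nemirovski et al., 2010; Zhang et al., 2025). Anagnostides et al. (2025) apply ellipsoids to non-convex problems under the Minty condition, which we do not assume. Lemma 4.1 adapts the damped greedy step of Kakade and Langford (2002) and Bhandari and Russo (2021). Mixing policies by their occupancies goes back to Derman and Strauch (1966). The new ingredients are the tilted gradient and Proposition 4.4.

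## 3 Formulation

### 3.1 Robust Average-Reward MDPs

Let $\mathcal S$ be a standard Borel space, $\mathcal A$ a finite set, $r:\mathcal S\times\mathcal A\to[0,1]$ a reward, and $\rho$ an initial distribution. The kernel $P_\xi(\cdot\mid s,a)$ is affine in $\xi\in\Xi$, where $\Xi\subset\mathbb R^d$ is compact and convex. This includes $P_\xi=\langle\phi,\xi\rangle$.

Put $e_0=0$ and let $e_1,\dots,e_d$ be the unit vectors. We assume
$$e_0,\dots,e_d\in\Xi\subset[-2,2]^d.$$
This can be arranged by passing to the affine hull and taking a 2-approximate barycentric spanner as a basis, at the cost of polynomially many linear optimizations over $\Xi$ (Awerbuch and Kleinberg, 2008).

A *policy* is stationary, randomized and measurable. A *selector* is a measurable map $\sigma:\mathcal S\to\Xi$. It defines the kernel $P_{\sigma(s)}(\cdot\mid s,a)$, and these kernels form the $s$-rectangular hull of the uncertainty set. We identify $\xi$ with the constant selector.

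Write $P^\pi_\sigma$ and $r^\pi$ for the induced state kernel and reward, and set $T^\pi_\sigma w=r^\pi+P^\pi_\sigma w$. We use $\mu[w]=\int w\,d\mu$ and $\mathrm{sp}(w)=\sup w-\inf w$. Inequalities between measures are setwise.

**Assumption 3.1 (Mixing).** There are an integer $t\ge1$ and a constant $C\ge1$ such that, for all $\pi$, $\sigma$ and bounded $w$,
$$\mathrm{sp}\big((P^\pi_\sigma)^tw\big)\le\tfrac12\mathrm{sp}(w),\qquad \sum_{k<t}\rho(P^\pi_\sigma)^k\le Ct\,\mu^\pi_\sigma .$$
Here $\mu^\pi_\sigma$ is the stationary law, which exists and is unique by the first condition.

The second condition holds, for example, if $\rho\le C\mu^\pi_\sigma$. Both conditions are automatic for discounted problems (Section 3.3).

**Assumption 3.2 (Distribution Mismatch).** There is $D$ such that $\mu^\pi_\sigma\le D\mu^\pi_{\sigma'}$ for all $\pi,\sigma,\sigma'$.

This compares kernels under the *same* policy. The bounds $t$, $C$ and $D$ are inputs to the algorithm.

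The gain and the bias are
$$g^\pi_\sigma=\mu^\pi_\sigma[r^\pi],\qquad h^\pi_\sigma=\sum_{k\ge0}\big((P^\pi_\sigma)^kr^\pi-g^\pi_\sigma\big).$$
They satisfy $T^\pi_\sigma h^\pi_\sigma=h^\pi_\sigma+g^\pi_\sigma$, $\mu^\pi_\sigma[h^\pi_\sigma]=0$ and $\mathrm{sp}(h^\pi_\sigma)\le2t$. For every bounded $w$, stationarity gives
$$g^\pi_\sigma=\mu^\pi_\sigma[T^\pi_\sigma w-w],\qquad g^\pi_{\sigma'}-g^\pi_\sigma=\mu^\pi_{\sigma'}\big[(P^\pi_{\sigma'}-P^\pi_\sigma)h^\pi_\sigma\big].\tag{1}$$
Assumption 3.2 gives
$$\mu^\pi_\sigma P^\pi_{\sigma'}\le D\mu^\pi_{\sigma'}\le D^2\mu^\pi_{\sigma''}.\tag{2}$$

### 3.2 Duality Gap and Non-Rectangularity

For $X\subset\Xi$, define
$$F(\xi)=\sup_\pi g^\pi_\xi,\qquad R_X(\pi)=\inf_{\sigma:\mathcal S\to X}g^\pi_\sigma,\qquad \mathrm{Gap}(\pi,\xi)=F(\xi)-R_\Xi(\pi).$$
Weak duality gives
$$R_\Xi(\pi)\le\inf_{x\in\Xi}g^\pi_x\le\sup_{\pi'}\inf_{x\in\Xi}g^{\pi'}_x\le\inf_\Xi F\le F(\xi).\tag{3}$$
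Thus the gap bounds both the suboptimality of $\xi$ and the robust suboptimality of $\pi$.

The *degree of non-rectangularity* is the largest difference between the Frank–Wolfe gaps over the hull and over $\Xi$:
$$\delta=\sup_{\pi,\ \xi\in\Xi}\Big\{\min_{x\in\Xi}\mu^\pi_\xi\big[P^\pi_xh^\pi_\xi\big]-\mu^\pi_\xi\big[\min_{x\in\Xi}P^\pi_xh^\pi_\xi\big]\Big\}.\tag{4}$$
It vanishes for $s$-rectangular sets. Satheesh et al. write their version with a minimum over base points, but apply it at an arbitrary iterate, which requires a worst-case form such as (4).

### 3.3 Discounted Problems

Let $J^\pi_\sigma$ be the $\gamma$-discounted return from $\rho$. Consider the *restart kernel* $(1-\gamma)\rho+\gamma P_\xi$, which is again affine in $\xi$. With $P=P^\pi_\sigma$, its stationary law is the discounted occupancy $\mu=(1-\gamma)\sum_k\gamma^k\rho P^k$. Its gain is $(1-\gamma)J^\pi_\sigma$.

The restart kernel contracts spans by $\gamma$. Its law after $k$ steps from $\rho$ is
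$$(1-\gamma)\sum_{i<k}\gamma^i\rho P^i+\gamma^k\rho P^k\ \le\ \mu+\gamma^k\rho P^k.$$
Summing over $k$ shows that Assumption 3.1 always holds with $t=\lceil(1-\gamma)^{-1}\rceil$ and $C=2$.

We write $\mathrm{Gap}_\gamma$ and $\delta_\gamma$ for the gap and the degree (4) of the restart model, each divided by $1-\gamma$. These are the corresponding quantities for $J$.

Satheesh et al. assume that all transition probabilities are at least $p_{\min}>0$. This forces $|\mathcal S|\le1/p_{\min}$ and implies Assumptions 3.1 and 3.2 with $t,C,D\le\lceil1/p_{\min}\rceil$. It also gives $D\le1/p_{\min}$ for the restart model.

### 3.4 Access Model

We can draw from $\rho$, and draw a transition from the current state under any $P_\xi$. The features $\phi$ need not be known. The set $\Xi$ is given by a separation oracle. The policy class $\{\pi_\theta\}$ enters only through the following assumption.

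**Assumption 3.3 (Policy Oracle).** Given $\xi\in\Xi$ and $\iota,p>0$, the oracle returns $\theta$ with $g^{\pi_\theta}_\xi\ge F(\xi)-\iota$, with probability at least $1-p$.

In particular, $F(\xi)=\sup_\theta g^{\pi_\theta}_\xi$. Section 7 gives concrete oracles and treats approximation error.

## 4 Optimization of Transition Kernel Parameters

Fix an accuracy $\epsilon\in(0,1]$ and a slack $\kappa\in(0,1]$. Set
$$c=\frac\kappa{25},\quad\zeta=\frac\epsilon{20D},\quad\ell=\Big\lceil2\log_2\frac{256\,dCD^2t^2}{c\zeta}\Big\rceil,\quad L=\ell t,$$
$$\omega=\frac c{CL},\quad\eta=\frac\omega{2D^2},\quad\alpha=\frac\eta D,\quad\iota=\eta\zeta.$$
Here $L$ is the rollout length, $\omega$ the tilt, $\eta$ the radius, $\alpha$ the contraction rate, and $\iota$ the oracle accuracy. Since $\ell\le2^{\ell/2}$ for $\ell\ge4$, we have
$$128\,dt\,2^{-\ell}\le\iota.\tag{5}$$
Throughout this section, $z\in\Xi$ and $X=(1-\eta)z+\eta\Xi$. The proofs are in Appendix B.

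### 4.1 Gradient Dominance on a Shrunken Set

An adversary confined to $X$ can inflict a fixed fraction of the full loss.

**Lemma 4.1.** For every policy $\pi$, $\ R_X(\pi)\le F(z)-\alpha\,\mathrm{Gap}(\pi,z)$.

Within $X$, state-dependent choices give the adversary little extra power, and no factor $D$ is lost.

**Lemma 4.2.** For every policy $\pi$ there is $y\in X$ with $g^\pi_y\le R_X(\pi)+(1+c)\eta\delta+\iota$.

### 4.2 The Tilted Gradient

Define the *tilted law* and the *tilted gradient* by
$$\nu^\pi_\xi=(1+\omega L)\mu^\pi_\xi-\omega\sum_{k<L}\rho(P^\pi_\xi)^k,\qquad G_i(\pi,\xi)=\nu^\pi_\xi\big[(P^\pi_{e_i}-P^\pi_{e_0})h^\pi_\xi\big].$$
Then $\langle G(\pi,\xi),x-y\rangle=\nu^\pi_\xi[(P^\pi_x-P^\pi_y)h^\pi_\xi]$. Taking $\omega=0$ would give the ordinary gradient.

The purpose of the tilt is the following property. Under *every* kernel in $X$, the flow imbalance of $\nu^\pi_\xi$ is at least $-\omega\rho$, up to a negligible term. This lower bound does not depend on the policy.

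**Lemma 4.3 (Flow Identity).** Let $\xi,y\in X$, $\mu=\mu^\pi_\xi$ and $\nu=\nu^\pi_\xi$. Then $\nu$ is a probability measure with $(1-c)\mu\le\nu\le(1+c)\mu$, and
$$\nu-\nu P^\pi_y=\omega(q-\rho+\tau).$$
Here $q$ is a probability measure with $q\le2\mu\le3\nu$, and $\tau=\rho(P^\pi_\xi)^L-\mu$ satisfies $|\tau[w]|\le2^{-\ell}\mathrm{sp}(w)$.

### 4.3 From Certificates to Equilibria

Take finitely many pairs $(\pi_j,\xi_j)$ with $\xi_j\in X$, and a probability vector $\lambda$. Put $\nu_j=\nu^{\pi_j}_{\xi_j}$ and $\bar\nu=\sum_j\lambda_j\nu_j$. Their *mixture policy* is
$$\bar\pi(\cdot\mid s)=\sum_j\lambda_j\frac{d\nu_j}{d\bar\nu}(s)\,\pi_j(\cdot\mid s),\tag{6}$$
defined arbitrarily on a $\bar\nu$-null set.

**Proposition 4.4.** Suppose that $g^{\pi_j}_{\xi_j}\ge F(\xi_j)-\iota$ for all $j$, and that
$$\sum_j\lambda_j\langle G(\pi_j,\xi_j),\xi_j-y\rangle\le3\iota\qquad\text{for all }y\in X.\tag{7}$$
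Then
$$\sum_j\lambda_jF(\xi_j)\le R_X(\bar\pi)+(1+6c)\eta\delta+10\iota.$$

## 5 Algorithm

The ellipsoid method can produce an inequality of the form (7) for any bounded vector field, with no convexity assumption. Algorithm 1 does so in each round and then recenters. Set
$$N=\Big\lceil4d^2\log\frac{64d^3L}\zeta\Big\rceil,\qquad K_0=\Big\lceil\frac1\alpha\log\frac1\zeta\Big\rceil,\qquad K=K_0+\Big\lceil\frac1{c\alpha}\Big\rceil.$$

A *query* at $\xi$ returns an oracle policy $\pi$ and estimates $\hat F$ and $\hat G$, with $\|\hat G\|_\infty\le2L$. It is *accurate* if
$$g^\pi_\xi\ge F(\xi)-\iota,\qquad|\hat F-g^\pi_\xi|\le\iota,\qquad\|\hat G-G(\pi,\xi)\|_\infty\le\frac{\zeta}{4d}.\tag{8}$$

> **Algorithm 1: Tilted Cutting Planes**
>
> Set $z_0=0$. For $k=0,\dots,K-1$:
>
> 1. Start from the ball of radius $2\sqrt d$ about $0$ and perform $N$ central-cut ellipsoid steps. Let $x_j$ be the center at step $j$.
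>    - If $x_j\notin\Xi$, cut with a separating hyperplane.
>    - Otherwise, query $\xi_j=(1-\eta)z_k+\eta x_j$ to get $(\pi_j,\hat F_j,\hat G_j)$, and keep the half-space $\{y:\langle\hat G_j,x_j-y\rangle\ge0\}$. Stop cutting if $\hat G_j=0$.
> 2. Find a probability vector $\lambda$ on this round's queries with $\max_{y\in\Xi}\sum_j\lambda_j\langle\hat G_j,x_j-y\rangle\le2\zeta$. Let $\bar\pi_k$ denote the mixture (6).
> 3. Let $z_{k+1}$ be this round's query point with the smallest $\hat F_j$. Store its policy and its estimate $\hat F(z_{k+1})$.
>
> Choose $\hat k\in\{K_0,\dots,K-1\}$ minimizing $\hat F(z_k)-\hat F(z_{k+1})$. Return $\hat\xi=z_{\hat k}$, its stored policy $\pi_{\hat\theta}$, and the queries and weights that specify $\bar\pi_{\hat k}$.

**Lemma 5.1.** In step 2, some $\lambda$ makes the maximum at most $\zeta$.

Step 2 is therefore a convex program that needs to be solved only to accuracy $\zeta$. This takes polynomially many arithmetic operations and separation calls (Grötschel et al., 1988).

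**Theorem 5.2 (Convergence of Algorithm 1).** If all queries are accurate, then
$$\mathrm{Gap}(\bar\pi_{\hat k},\hat\xi)\le\epsilon+(1+\kappa)D\delta.$$

**Proof sketch.** By Proposition 4.4 and Lemma 4.1, each round lowers $F$ by $\alpha$ times the current gap, up to about $\eta\delta$. This gives geometric convergence to within about $\eta\delta/\alpha=D\delta$. A later round with little decrease then certifies a small gap. Appendix C gives the details.

## 6 Stochastic Gradient Estimation

### 6.1 Rollouts with One Modified Step

Fix $(\pi,\xi)$. Run $\pi$ from $s_0\sim\rho$ under $P_\xi$, except that the transition out of $s_k$ uses $P_{e_i}$. Let $Z_{k,i}=\sum_{n=k+1}^{k+L}r(s_n,a_n)$. With $U$ uniform on $\{0,\dots,L-1\}$, put
$$Y_i=(1+\omega L)Z_{L,i}-\omega L\,Z_{U,i}.$$
Let $\hat G_i$ be the difference between the sample means of independent copies of $Y_i$ and of $Y_0$. Let $\hat F$ be the sample mean of $r(s_L,a_L)$ over unmodified rollouts.

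**Lemma 6.1.** We always have $\|\hat G\|_\infty\le2L$. The last two conditions in (8) hold with probability at least $1-p$ after
$$O\big((d^3L^3\zeta^{-2}+L\iota^{-2})\log(2d/p)\big)$$
transitions.

### 6.2 Estimating the Mixture Weights

Executing (6) requires the ratios $d\nu_j/d\bar\nu$. This is the only step that uses known features. It is not needed to compute $\hat\xi$ or $\hat\theta$.

**Lemma 6.2.** Suppose that $\rho$ and all $P_\xi(\cdot\mid s,a)$ have known densities with respect to a probability measure, and that the transition densities have squared $L^2$ norm at most $B$. Draw $n=O(t^2D^2\epsilon^{-2}(B+\log(1/p)))$ rollouts of length $L$ for each component of (6). From these one obtains an explicit policy $\hat\pi$ such that $R_\Xi(\hat\pi)\ge R_\Xi(\bar\pi)-\epsilon$ with probability at least $1-p$.

In the setting of Satheesh et al., the features are known and the uniform measure gives $B\le|\mathcal S|\le1/p_{\min}$, including for the restart kernel. Both lemmas are proved in Appendix D.

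## 7 Global Convergence Guarantees

The results of this section are proved in Appendix E.

**Theorem 7.1 (Average-Reward Sample Complexity).** Let Assumptions 3.1–3.3 hold. With probability at least $1-p$, Algorithm 1 with the estimators of Section 6.1 achieves
$$\mathrm{Gap}(\bar\pi_{\hat k},\hat\xi)\le\epsilon+(1+\kappa)D\delta.$$
On the same event, $\pi_{\hat\theta}$ is $\epsilon$-optimal for $P_{\hat\xi}$, and
$$g^{\pi_{\hat\theta}}_{\hat\xi}-\inf_{\xi\in\Xi}\sup_\theta g^{\pi_\theta}_\xi\ \le\ F(\hat\xi)-\inf_\Xi F\ \le\ \epsilon+(1+\kappa)D\delta.$$
The algorithm makes $\tilde O(d^2CD^3t\,\kappa^{-2})$ oracle calls, which is $O(\log^3(1/\epsilon))$ as a function of $\epsilon$. Each call has accuracy $\iota=\tilde\Theta(\kappa\epsilon/(CD^3t))$. The number of further transitions is
$$\tilde O\big(d^2CD^5(d^3+C^2D^4)\,t^4\kappa^{-4}\,\epsilon^{-2}\big).$$
Under the hypothesis of Lemma 6.2, another $\tilde O(d^2BD^2t^3\epsilon^{-2})$ transitions give an explicit policy whose gap is larger by at most $\epsilon$.

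**Corollary 7.2 (Discounted Sample Complexity).** Assume only that the discounted occupancies satisfy Assumption 3.2 and that a discounted policy oracle is available. With probability at least $1-p$, the algorithm achieves
$$\mathrm{Gap}_\gamma(\bar\pi_{\hat k},\hat\xi)\le\epsilon+(1+\kappa)D\delta_\gamma.$$
For fixed $d,D,\kappa$, it makes $\tilde O((1-\gamma)^{-1})$ oracle calls at accuracy $\tilde\Theta((1-\gamma)\epsilon)$ in $J$. It draws $\tilde O((1-\gamma)^{-6}\epsilon^{-2})$ further transitions.

The corresponding additive term in Satheesh et al. has the form $D\delta_\gamma/(1-\gamma)$.

For end-to-end bounds we use two published oracles. Both assume a bounded and Lipschitz score $\nabla_\theta\log\pi_\theta$, a uniformly positive definite Fisher matrix, and a transferred compatible approximation error of at most $\epsilon_{\rm bias}$. Both bound the expected suboptimality of a uniformly chosen iterate.

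- **Discounted** (Mondal and Aggarwal, 2024). The suboptimality is at most $\sqrt{\epsilon_{\rm bias}}+\epsilon'$ after an expected $\tilde O((1-\gamma)^{-6}\epsilon'^{-2})$ transitions. Satheesh et al. use this oracle as well.
- **Average reward** (Ganesh et al., 2025). Assume also ergodicity, and a linear critic with positive definite temporal-difference matrix and approximation error $\epsilon_{\rm app}$. After an expected $\tilde O(\epsilon'^{-2})$ transitions, the suboptimality is at most $\epsilon'$ plus terms that vanish with $\epsilon_{\rm bias}$ and $\epsilon_{\rm app}$.

**Corollary 7.3 (End-to-End Bounds).** Suppose also that the relevant oracle's hypotheses hold uniformly in $\xi$, with zero approximation error. Treat $d,C,D,\kappa$, the oracle's constants and, for the average reward, $t$ as fixed. Then
$$\mathbb E[T_{\rm total}]=\begin{cases}\tilde O\big(\epsilon^{-2}(1-\gamma)^{-9}\big)&\text{for the discounted reward},\\ \tilde O\big(\epsilon^{-2}\big)&\text{for the average reward}.\end{cases}$$

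The bounds of Satheesh et al. likewise take the policy oracle and critic to be arbitrarily accurate. If an oracle has an error floor, our gap bounds still hold for every $\epsilon$ whose accuracy $\iota$ it can reach.

**Theorem 7.4 (Lower Bounds).** The following hold already with a single action, where the policy oracle is trivial.

1. Let $\epsilon\le1/10$, $t\ge3$ and $\gamma\ge2/3$. Consider $s$-rectangular instances with $d=1$ and $C,D\le3$, accessed as in Section 3.4. Returning an $\epsilon$-optimal $\xi$ with probability $3/4$ requires $\Omega(t\epsilon^{-2})$ transitions for the average reward, and $\Omega((1-\gamma)^{-3}\epsilon^{-2})$ for the discounted reward.
2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability $3/4$ on every instance, a $\xi$ with discounted suboptimality at most $\epsilon+D\delta_\gamma/2000$. This holds even for known kernels, $\gamma=1/2$, $D=3$ and $\epsilon=1/2000$.

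## 8 Conclusion

Up to the non-rectangularity term, a linearly parameterized robust MDP reduces to polylogarithmically many ordinary RL problems. Robustness therefore does not change the exponent of $\epsilon$ in the sample complexity, under either reward criterion.

## References

- I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- J. Bhandari, D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.
- Z. Chen, H. Huang. Accelerated policy gradient for s-rectangular robust MDPs with large state spaces. *ICML*, 2024.
- C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
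- S. Ganesh, W. U. Mondal, V. Aggarwal. A sharper global convergence analysis for average reward reinforcement learning via an actor-critic approach. *ICML*, 2025.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
- M. Li, Y. Hu, D. Kuhn, Y. Li. Robust Markov decision processes on continuous state spaces. arXiv:2605.28706, 2026.
- M. Li, D. Kuhn, T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.
- C. Lu, Z. Chen, N. Si. Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.
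- W. U. Mondal, V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*, 2024.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM*, 2008.
- A. Satheesh, Z. Chen, F. Huang, H. Huang. Provably efficient algorithms for S- and non-rectangular robust MDPs with general parameterization. arXiv preprint, February 2026.
- Q. Wang, Y. Zha, C. P. Ho, M. Petrik. Provable policy gradient for robust average-reward MDPs beyond rectangularity. *ICML*, 2025.
- S. Wang, N. Si. Non-rectangular average-reward robust MDPs: Optimal policies and their transient values. arXiv:2603.00945, 2026.
- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.
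- Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.
- B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

## Appendix A. Properties of Uniformly Mixing MDPs

For $P=P^\pi_\sigma$ with stationary law $\mu$, applying Assumption 3.1 to $\ell$ blocks of length $t$ gives
$$\mathrm{sp}(P^Lw)\le2^{-\ell}\mathrm{sp}(w),\qquad\sum_{k<L}\rho P^k\le CL\mu.\tag{9}$$
We often use that $|(q-q')[w]|\le\mathrm{sp}(w)$ for probability measures $q,q'$, and that $\omega L\le\omega CL=c\le1/25$. The map $x\mapsto P^\pi_xw(s)$ is affine with coefficients measurable in $s$. Its minimum over a compact convex set is therefore attained by a selector.

**Lemma A.1 (Approximate Potentials).**

1. For each $\xi$ there is $u$ with $\mathrm{sp}(u)\le2t$ and $T^\pi_\xi u-u\le F(\xi)+\iota$ for all $\pi$.
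2. For each $\pi$ there is $u$ with $\mathrm{sp}(u)\le2t$ and $T^\pi_xu-u\ge R_X(\pi)-\iota$ for all $x\in X$.

*Proof.* Let $\mathcal Tw$ be the pointwise maximum of $T^\pi_\xi w$ over $\pi$ in case 1, and the pointwise minimum of $T^\pi_xw$ over $x\in X$ in case 2. Put $\beta=1-\iota/(2t)$. Let $V$ be the bounded measurable fixed point of the contraction $V\mapsto\mathcal T(\beta V)$.

The optimum in $\mathcal T(\beta V)$ is attained by a policy or a selector. Hence $V=\sum_k\beta^k(P^\pi_\sigma)^kr^\pi$ for some pair $(\pi,\sigma)$. Its gain $g$ is at most $F(\xi)$ in case 1 and at least $R_X(\pi)$ in case 2.

We have $\mathrm{sp}(V)\le2t$ and $(1-\beta)\mu^\pi_\sigma[V]=g$. For $u=\beta V$, the function $\mathcal Tu-u=(1-\beta)V$ is thus within $2t(1-\beta)=\iota$ of $g$ everywhere. ∎

**Lemma A.2 (One-Sided Bounds).** Let $P=P^\pi_\xi$ have stationary law $\mu$. Suppose that $\mathrm{sp}(w)\le4t$ and $w-Pw\ge-f$ for a constant $f$. Let $q$ be a probability measure. Then:

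1. $(\rho-q)[w]\le CLf+\iota$.
2. If $q\le2\mu$, then $(q-\rho)[w]\le2Lf+\iota$.

*Proof.* The function $b=w-Pw+f$ is nonnegative and has $\mu[b]=f$. Put $W=\sum_{k<L}P^kb\ge0$, so that $w=W-Lf+P^Lw$. By (5) and (9), $\mathrm{sp}(P^Lw)\le\iota$.

Therefore $(\rho-q)[w]\le\rho[W]+\iota\le CLf+\iota$. If $q\le2\mu$, then $(q-\rho)[w]\le q[W]+\iota\le2Lf+\iota$. ∎

## Appendix B. Gradient Dominance Proofs

Every selector into $X$ has the form $(1-\eta)z+\eta\sigma'$ with $\sigma'$ a selector into $\Xi$. For two selectors into $X$ we therefore have
$$P^\pi_{\sigma_1}-P^\pi_{\sigma_2}=\eta\,(P^\pi_{\sigma_1'}-P^\pi_{\sigma_2'}).\tag{10}$$

**Proof of Lemma 4.1.** Put $h=h^\pi_z$ and $m=P^\pi_zh-\min_{x\in\Xi}P^\pi_xh\ge0$. Let $\sigma^\circ$ attain the minimum, and set $\sigma_\eta=(1-\eta)z+\eta\sigma^\circ$. By (1), $g^\pi_z-g^\pi_{\sigma_\eta}=\eta\mu^\pi_{\sigma_\eta}[m]$. For any selector $\sigma$ into $\Xi$,
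$$g^\pi_z-g^\pi_\sigma\le\mu^\pi_\sigma[m]\le D\mu^\pi_{\sigma_\eta}[m]\le\alpha^{-1}\big(g^\pi_z-R_X(\pi)\big).$$
Thus $R_X(\pi)\le(1-\alpha)g^\pi_z+\alpha R_\Xi(\pi)$. The claim follows from $g^\pi_z\le F(z)$. ∎

**Proof of Lemma 4.2.** We omit the superscript $\pi$. Applying (1) with any bounded $w$ in place of the reward shows that $y\mapsto\mu_y[w]$ is continuous. In particular, $g_y$ has a minimizer $y\in X$. Put $h=h_y$.

For $x\in X$ and $y_\beta=y+\beta(x-y)$, (1) gives
$$0\le g_{y_\beta}-g_y=\beta\,\mu_{y_\beta}[(P_x-P_y)h].$$
Dividing by $\beta$ and letting $\beta\downarrow0$ shows that $y$ minimizes $x\mapsto\mu_y[P_xh]$ on $X$. By (4) and (10), the function $m=P_yh-\min_{x\in X}P_xh\in[0,2t]$ then satisfies $\mu_y[m]\le\eta\delta$.

Let $\sigma$ be a selector into $X$. By (10) and (2),
$$\mu_\sigma-\mu_\sigma P_y=\mu_\sigma(P_\sigma-P_y)\le\eta D^2\mu_y.$$
Multiply on the right by $P_y^k$ and sum over $k<L$. Since $\eta D^2L\le c$, this gives $\mu_\sigma\le\mu_\sigma P_y^L+c\mu_y$. Hence
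$$g_y-g_\sigma\le\mu_\sigma[m]\le(1+c)\mu_y[m]+2t2^{-\ell}\le(1+c)\eta\delta+\iota.\qquad∎$$

**Proof of Lemma 4.3.** The measure $\nu$ has total mass one, and (9) gives $(1-c)\mu\le\nu\le(1+c)\mu$. Telescoping yields
$$\nu-\nu P^\pi_\xi=\omega\big(\rho(P^\pi_\xi)^L-\rho\big)=\omega(\mu-\rho+\tau).$$
The identity therefore holds with $q=\mu+\omega^{-1}\nu(P^\pi_\xi-P^\pi_y)$, which has total mass one.

By (2), $0\le\nu P^\pi_x\le2D^2\mu$ for all $x\in\Xi$. By (10), the signed measure $\nu(P^\pi_\xi-P^\pi_y)$ lies between $-2\eta D^2\mu=-\omega\mu$ and $\omega\mu$. Hence $0\le q\le2\mu\le3\nu$. Finally, $\tau[w]=(\rho-\mu)[(P^\pi_\xi)^Lw]$, which (9) bounds. ∎

**Lemma B.1 (Occupancy of the Mixture).** In the setting of (6), for every $y\in X$ and bounded $m\ge0$,
$$(1-3c)\,\bar\nu[m]\le\mu^{\bar\pi}_y[m]+2^{1-\ell}\mathrm{sp}(m),\qquad(1-c)\,\mu^{\bar\pi}_y[m]\le\bar\nu[m]+2^{1-\ell}\mathrm{sp}(m).$$

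*Proof.* Put $Q=P^{\bar\pi}_y$. Definition (6) says that
$$\bar\nu(ds)\,\bar\pi(a\mid s)=\sum_j\lambda_j\nu_j(ds)\,\pi_j(a\mid s).\tag{11}$$
Averaging Lemma 4.3 therefore gives $\bar\nu-\bar\nu Q=\omega(\bar q-\rho+\bar\tau)$, with $0\le\bar q\le3\bar\nu$ and $|\bar\tau[w]|\le2^{-\ell}\mathrm{sp}(w)$.

Let $a_k=\bar\nu[Q^km]$ and $\chi=2^{-\ell}\mathrm{sp}(m)$. Then $|a_L-\mu^{\bar\pi}_y[m]|\le\chi$, and
$$-\omega\rho[Q^km]-\omega\chi\ \le\ a_k-a_{k+1}\ \le\ 3\omega a_k+\omega\chi.$$
Iterating the upper bound gives $a_L\ge(1-3\omega)^La_0-\omega L\chi\ge(1-3c)a_0-\chi$, which proves the first claim. Summing the lower bound and using (9) gives $a_0-a_L\ge-c\mu^{\bar\pi}_y[m]-\chi$, which proves the second. ∎

**Proof of Proposition 4.4.** Write $g_j$ and $h_j$ for the gain and bias of $(\pi_j,\xi_j)$. Set
$$v=R_X(\bar\pi)-\iota,\qquad f_j=F(\xi_j)+\iota-v,\qquad\bar f=\sum_j\lambda_jf_j.$$
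Take $u_j$ from Lemma A.1(1) at $\xi_j$. For the policy $\bar\pi$, take $u$ from Lemma A.1(2) and $y\in X$ from Lemma 4.2.

*Step 1: decomposition.* Let $q_j,\tau_j$ be given by Lemma 4.3 for $(\pi_j,\xi_j,y)$. Since $T^{\pi_j}_{\xi_j}h_j=h_j+g_j$,
$$\begin{aligned}\langle G(\pi_j,\xi_j),\xi_j-y\rangle&=g_j+\nu_j\big[h_j-T^{\pi_j}_yh_j\big]\\&=g_j+\omega(q_j-\rho+\tau_j)[h_j-u]-\nu_j\big[T^{\pi_j}_yu-u\big].\end{aligned}\tag{12}$$

*Step 2: the middle term is at least $-cf_j-\iota$.* Split $h_j-u=(u_j-u)-(u_j-h_j)$. For the first part, use the kernel of the mixture policy:
$$(I-P^{\bar\pi}_{\xi_j})(u_j-u)=(T^{\bar\pi}_{\xi_j}u-u)-(T^{\bar\pi}_{\xi_j}u_j-u_j)\ge-f_j.$$
Lemma A.2(1) holds for any probability measure $q$, so it gives $(q_j-\rho)[u_j-u]\ge-CLf_j-\iota$.

For the second part, use the kernel of $\pi_j$:
$$(I-P^{\pi_j}_{\xi_j})(u_j-h_j)=g_j-(T^{\pi_j}_{\xi_j}u_j-u_j)\ge-2\iota.$$
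Since $q_j\le2\mu^{\pi_j}_{\xi_j}$, Lemma A.2(2) gives $(q_j-\rho)[u_j-h_j]\le4L\iota+\iota$.

Also $|\tau_j[h_j-u]|\le4t2^{-\ell}\le\iota$. The middle term of (12) is therefore at least
$$-\omega CLf_j-\omega(4L+3)\iota\ge-cf_j-\iota.$$

*Step 3: averaging.* Put $b=T^{\bar\pi}_yu-u-v\ge0$. We have $g_j\ge v+f_j-2\iota$. Average (12) with weights $\lambda_j$, and apply (7) and (11), to obtain
$$(1-c)\bar f\le\bar\nu[b]+6\iota.$$

*Step 4: bounding $\bar\nu[b]$.* By (1) and the choice of $y$,
$$\mu^{\bar\pi}_y[b]=g^{\bar\pi}_y-v\le(1+c)\eta\delta+2\iota.$$
Since $\mathrm{sp}(b)\le5t$, Lemma B.1 and (5) give $(1-3c)\bar\nu[b]\le(1+c)\eta\delta+3\iota$. For $c\le1/25$ it follows that
$$\bar f\le\frac{(1+c)\eta\delta+3\iota}{(1-c)(1-3c)}+\frac{6\iota}{1-c}\le(1+6c)\eta\delta+10\iota.$$
Finally, $\sum_j\lambda_jF(\xi_j)-R_X(\bar\pi)=\bar f-2\iota$. ∎

## Appendix C. Algorithm

**Proof of Lemma 5.1.** If some $\hat G_j=0$, put all the weight on that query. Otherwise, let $\vartheta=\zeta/(8dL)$.

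Each ellipsoid step multiplies the volume by at most $e^{-1/(2d+2)}\le e^{-1/(4d)}$; for $d=1$ the step is a bisection. The final volume is at most
$$e^{-N/(4d)}(4\sqrt d)^d<(\vartheta/d)^d\le\vartheta^d\,\mathrm{vol}(\Xi),$$
because $\Xi$ contains a simplex of volume $1/d!$.

Fix $y\in\Xi$. By the volume bound, some point $y'=(1-\vartheta)y+\vartheta y''$ with $y''\in\Xi$ lies outside the final ellipsoid, and so violates a cut. Separating cuts retain all of $\Xi$. Hence $\langle\hat G_j,x_j-y'\rangle<0$ for some query $j$, and
$$\langle\hat G_j,x_j-y\rangle\le\vartheta\langle\hat G_j,y''-y\rangle\le\vartheta\cdot2L\cdot4d=\zeta.$$
Thus $\max_{y\in\Xi}\min_j\langle\hat G_j,x_j-y\rangle\le\zeta$. The minimax theorem supplies $\lambda$. ∎

**Proof of Theorem 5.2.** Consider round $k$, with $X=(1-\eta)z_k+\eta\Xi$. By (8), replacing $\hat G_j$ by $G(\pi_j,\xi_j)$ raises the bound in step 2 to at most $3\zeta$. Multiplying by $\eta$ gives (7).

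Also by (8), $\hat F_j-F(\xi_j)\in[-2\iota,\iota]$. Hence $F(z_{k+1})\le\sum_j\lambda_jF(\xi_j)+3\iota$. Combining this with Proposition 4.4 and Lemma 4.1 gives
$$\alpha\,\mathrm{Gap}(\bar\pi_k,z_k)\le F(z_k)-F(z_{k+1})+\alpha E,\qquad E=(1+6c)D\delta+13D\zeta.\tag{13}$$

Let $\Phi_k=F(z_k)-\sup_\pi R_\Xi(\pi)$. By (3), $\Phi_k\in[0,1]$, and clearly $\Phi_k\le\mathrm{Gap}(\bar\pi_k,z_k)$. So (13) yields $\Phi_{k+1}\le(1-\alpha)\Phi_k+\alpha E$, and therefore $\Phi_{K_0}\le\zeta+E$.

The decrements $F(z_k)-F(z_{k+1})$ for $K_0\le k<K$ sum to at most $\Phi_{K_0}$. One of them is thus at most $c\alpha(\zeta+E)$. Each decrement is estimated within $3\iota$, so the one at $\hat k$ is at most $c\alpha(\zeta+E)+6\iota$. Substituting into (13),
$$\mathrm{Gap}(\bar\pi_{\hat k},\hat\xi)\le(1+c)E+c\zeta+6D\zeta\le(1+8c)D\delta+20D\zeta\le(1+\kappa)D\delta+\epsilon.\qquad∎$$

## Appendix D. Stochastic Gradient Estimation

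**Proof of Lemma 6.1.** Write $P,g,h,\nu,\tau$ for the objects attached to $(\pi,\xi)$. Since $\sum_{n<L}P^nr^\pi=Lg+h-P^Lh$,
$$\mathbb EY_i=Lg+\big(\nu+(1+\omega L)\tau\big)\big[P^\pi_{e_i}(h-P^Lh)\big].$$
We have $\|P^Lh\|_\infty\le2t2^{-\ell}$ and $\mathrm{sp}(h-P^Lh)\le4t$. By (5),
$$\big|\mathbb EY_i-Lg-\nu[P^\pi_{e_i}h]\big|\le7t2^{-\ell}\le\frac\zeta{16d}.$$

Each $Y_i$ lies in $[-cL,(1+c)L]$, so $\|\hat G\|_\infty\le2L$. By Hoeffding's inequality, $O(d^2L^2\zeta^{-2}\log(2d/p))$ copies put all $d+1$ sample means within $\zeta/(16d)$ of their expectations, with probability $1-p/2$. The term $Lg$ cancels in $\hat G_i$, leaving an error of at most $\zeta/(4d)$. Each copy costs $O(L)$ transitions.

The estimate $\hat F$ has bias at most $2^{-\ell}\le\iota/128$. So $O(\iota^{-2}\log(2/p))$ rollouts suffice for it. ∎

**Proof of Lemma 6.2.** Identify measures with their densities. For component $j$, draw $n$ fresh rollouts $(s^i_k,a^i_k)$ under $(\pi_j,\xi_j)$. Put $\hat p_{j,0}=\rho$ and
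$$\hat p_{j,k}=\frac1n\sum_{i=1}^nP_{\xi_j}(\cdot\mid s^i_{k-1},a^i_{k-1}),\qquad\hat\nu_j=\Big((1+\omega L)\hat p_{j,L}-\omega\sum_{k<L}\hat p_{j,k}\Big)_+ .$$
Define $\hat\pi(\cdot\mid s)\propto\sum_j\lambda_j\hat\nu_j(s)\pi_j(\cdot\mid s)$, with an arbitrary choice where this sum vanishes.

The estimate $\hat p_{j,k}$ is unbiased for $\rho(P^{\pi_j}_{\xi_j})^k$, with mean squared $L^2$ error at most $B/n$. Its expected $L^1$ error is thus at most $\sqrt{B/n}$. Also $\|\tau_j\|_1\le2^{1-\ell}$. Hence $\mathcal E=\sum_j\lambda_j\|\hat\nu_j-\nu_j\|_1$ satisfies
$$\mathbb E\mathcal E\le2\sqrt{B/n}+4\cdot2^{-\ell}.$$
Changing one rollout of component $j$ changes $\mathcal E$ by at most $4\lambda_j/n$. By McDiarmid's inequality, $\mathcal E\le\mathbb E\mathcal E+\sqrt{8\log(1/p)/n}$ with probability at least $1-p$.

Let $m(s)=\|\bar\pi(\cdot\mid s)-\hat\pi(\cdot\mid s)\|_1\le2$. For nonnegative vectors $x\neq0$ and $\hat x$, the $\ell_1$ distance between their normalizations is at most $2\|x-\hat x\|_1/\|x\|_1$. Applying this to $x=(\lambda_j\nu_j(s))_j$ and $\hat x=(\lambda_j\hat\nu_j(s))_j$ gives $\bar\nu[m]\le2\mathcal E$.

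For any selector $\sigma$, we use (1), then Assumption 3.2, then Lemma B.1 with $y=z$:
$$g^{\bar\pi}_\sigma-g^{\hat\pi}_\sigma=\mu^{\bar\pi}_\sigma\big[T^{\bar\pi}_\sigma h^{\hat\pi}_\sigma-T^{\hat\pi}_\sigma h^{\hat\pi}_\sigma\big]\le\tfrac32tD\,\mu^{\bar\pi}_z[m]\le2tD\,(2\mathcal E+4\cdot2^{-\ell}).$$
The terms in $2^{-\ell}$ total $24tD2^{-\ell}\le\epsilon/20$. The remaining terms are at most $\epsilon/2$ for the stated $n$. ∎

## Appendix E. Global Convergence Guarantees

**Proof of Theorem 7.1.** There are at most $KN$ queries. Run each oracle call and each application of Lemma 6.1 on fresh samples, with conditional failure probability $p/(3KN)$. Reserve probability $p/3$ for Lemma 6.2. A union bound, Theorem 5.2 and (3) give the guarantees.

For the costs, we have
$$\alpha^{-1}=\frac{50CD^3L}{\kappa},\qquad\iota=\frac{\kappa\epsilon}{1000CD^3L},\qquad L=\tilde O(t),\qquad N=\tilde O(d^2).$$
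Thus $KN=\tilde O(d^2CD^3t\kappa^{-2})$. The three factors of $\log(1/\epsilon)$ come from $L$, $\log(1/\zeta)$ and $N$.

By Lemma 6.1, each query uses $\tilde O((d^3+C^2D^4\kappa^{-2})D^2t^3\epsilon^{-2})$ transitions outside the oracle. Multiplying by $KN$ gives the stated total. Lemma 6.2 is applied once, to at most $N$ components. ∎

**Proof of Corollary 7.2.** Apply Theorem 7.1 to the restart model, with $C=2$, $t=\lceil(1-\gamma)^{-1}\rceil$ and target accuracy $(1-\gamma)\epsilon$. Then divide all gains by $1-\gamma$. ∎

**Proof of Corollary 7.3.** Run the cited algorithm until its expected suboptimality in gain is at most $\iota/4$. By Markov's inequality, its output is $\iota/2$-optimal with probability at least $1/2$. Repeat this logarithmically many times, estimate each gain within $\iota/4$ as in Lemma 6.1, and keep the best. This implements Assumption 3.3, and the extra evaluations change the count in Theorem 7.1 only by logarithmic factors.

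For the average reward, each of the $\tilde O(1)$ calls costs $\tilde O(\epsilon^{-2})$. For the discounted reward, the calls cost
$$\tilde O\big((1-\gamma)^{-1}\cdot(1-\gamma)^{-6}\cdot((1-\gamma)\epsilon)^{-2}\big)=\tilde O\big((1-\gamma)^{-9}\epsilon^{-2}\big),$$
which dominates the other transitions. ∎

**Proof of Theorem 7.4(1).** Take $\mathcal S=\{0,1\}$, $r(s)=s$, initial state $0$ and $\Xi=[0,1]$. Fix $\beta\le1/3$, $\Delta\le1/2$ and an unknown sign $b$. Set
$$P_\xi(0\mid1)=\beta,\qquad P_\xi(1\mid0)=\beta(1+x),\qquad x=b\Delta(2\xi-1).$$
Only one state is uncertain, so the set is $s$-rectangular.

For the average reward, take $\beta=1/t$ and $\Delta=5\epsilon$. Spans contract by at least the factor $1-\beta$. The gain is $(1+x)/(2+x)\in[1/3,3/5]$, so the assumptions hold with $C,D\le3$. Its derivative in $x$ is at least $1/4$ on $[-\Delta,0]$.

For the discounted reward, take $\beta=1-\gamma$ and $\Delta=5(1-\gamma)\epsilon$. The restart gain is $\gamma(1+x)/(1+2\gamma+\gamma x)\in[1/6,3/7]$, so $D\le3$. Its derivative on $[-\Delta,0]$ is at least $\gamma(1+\gamma)/(1+2\gamma)^2>1/5$.

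In both cases the gain increases with $x$. An $\epsilon$-optimal $\xi$ must therefore have $x<0$, which reveals $b$.

Under the two signs, the laws of one transition have KL divergence at most their $\chi^2$ divergence, which is at most $(2\beta\Delta)^2/(\beta/4)=16\beta\Delta^2$. Identifying $b$ with probability $3/4$ needs total variation at least $1/2$. By the chain rule and Pinsker's inequality, this takes at least $1/(32\beta\Delta^2)$ transitions. ∎

**Proof of Theorem 7.4(2).** Given a graph on $d$ vertices, let $\Xi=[0,1]^d$. The chain starts at a uniformly random edge $(i,j)$. Its first transition records a $\mathrm{Bernoulli}(1/4+\xi_i/2)$ bit along with the edge. Its second transition draws a $\mathrm{Bernoulli}(1/4+\xi_j/2)$ bit and enters one of two absorbing states, according to whether the bits agree. The reward is $1$ in the agreeing state and $0$ elsewhere.

With $\gamma=1/2$, a direct computation gives
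$$J_\xi=\tfrac5{16}-\tfrac18\mathrm{cut}(\xi),\qquad\mathrm{cut}(\xi)=\mathbb E_{(i,j)}\big[\xi_i(1-\xi_j)+\xi_j(1-\xi_i)\big].$$
Under every selector, each branch has probability in $[1/4,3/4]$, so $D=3$ is valid. Values lie in $[0,2]$, so $\delta_\gamma\le2$.

The hypothesized algorithm thus has error at most $7/2000$, and returns $\xi$ with $\mathrm{cut}(\xi)\ge\max\mathrm{cut}-0.028$. Since $\mathrm{cut}$ is multilinear, $\xi$ can be rounded to $\{0,1\}^d$ without loss. As $\max\mathrm{cut}\ge1/2$, this approximates MAX-CUT within a factor $0.944>16/17$. That is NP-hard (Håstad, 2001). ∎

## Appendix F. Limitations and Future Work

Our sample bounds are optimal in $\epsilon$ only. The powers of $t$ and $(1-\gamma)^{-1}$ exceed those of Theorem 7.4. The powers of $d$ and $D$ are large, and we claim no improvement in those parameters.

The constants $D$ and $\delta$ range over all stationary policies, and $D$ also ranges over the rectangular hull. They are finite under the hypotheses of Satheesh et al., but may exceed versions restricted to $\{\pi_\theta\}$ and $\Xi$. The additive term $D\delta$ is shown to be necessary only for constant $D$.

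Finally, the robust policy is a mixture of members of the policy class and need not itself belong to the class. Some mixing is unavoidable under Assumption 3.3: deterministic policies contain a best response to every kernel, while robust optimality can require randomization (Wiesemann et al., 2013). Computing the mixture weights without known densities remains open.
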